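\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\elin}{\mathrm{err}_{\mathrm{lin}}}
\newcommand{\eopt}{\mathrm{err}^*}

\begin{document}
\title{The Price of Linearity in Ensemble Learning\\ with Dependent Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ensemble learning, the predictions of many classifiers are usually combined by a weighted vote. This is optimal when the classifiers err independently. Jaffe, Fetaya, Nadler, Jiang and Kluger proposed a model in which classifiers depend on one another through latent variables, and whose optimal meta-learner is non-linear. We ask how much this non-linearity is worth, and find the exact worst-case answer in terms of error exponents. Suppose that each latent variable errs equally often on the two classes. Then a weighted vote always attains at least $1/2$ of the optimal exponent, and at least $3/4$ of it if the classifiers are symmetric too. Both constants are best possible, and the weights solve a convex problem. Without symmetry of the latent variables no positive constant exists, even for groups of two classifiers. We also prove constant-factor guarantees for latent trees of any shape and depth.
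\end{abstract}

\section{Introduction}

In crowdsourcing, computational biology and the evaluation of language models, one often has to merge the conflicting predictions of many classifiers. The standard model for this task is due to Dawid and Skene \cite{DS}, and assumes that the classifiers are independent given the true label. Its optimal meta-learner is a weighted vote \cite{NP}, whose error is well understood \cite{BK,GLZ}.

Real classifiers often share data or design, and so they err together. Jaffe et al.\ \cite{JFNJK} modeled this by placing a layer of latent variables between the label and the classifiers. They noted that the optimal meta-learner is then non-linear. In several of their experiments it outperformed the Dawid--Skene vote, even when that vote was given the true accuracies. Shaham et al.\ \cite{Sh} later used deep networks for the same task. For Ising models of dependence, Balasubramanian et al.\ \cite{BPK} proved that the Dawid--Skene vote can have constant error while the optimal error tends to zero.

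There are two possible reasons why that vote fails in the model of \cite{JFNJK}. Its weights may be wrong, because they count shared evidence many times. Or there may be no good weights at all. To tell these apart, one has to compare the optimal meta-learner with the \emph{best} weighted vote.

The closest results concern the reconstruction of the root of a tree from its leaves. Using second moments, Evans et al.\ \cite{EKPS} showed that a weighted majority beats guessing down to the same noise threshold as the optimal rule. Peres and Roch \cite{PR} bounded the exponential moments of linear estimators on regular trees, with a constant that depends on the model. Garnier-Brun et al.\ \cite{GKL} recently observed that on binary trees the accuracy of majority stays close to the optimum. In signal detection, Merhav \cite{Me} optimized the error exponents of linear detectors under non-Gaussian noise. We know of no earlier bound on the ratio between the linear and optimal exponents that holds uniformly over such latent variable models.

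In this paper we determine the worst case of this ratio for the model of \cite{JFNJK}. It is $3/4$, $1/2$ or $0$, depending on which layers treat the two classes symmetrically (Table \ref{tab}). The value $1/2$ corresponds to the symmetry assumption under which Jaffe et al.\ analyze their method in \cite[Lemma 4]{JFNJK}. Under that assumption, a weighted vote over two independent copies of an ensemble has at least the error exponent of the optimal rule over one copy.

Sec.~\ref{sec:setup} defines the problem. In Sec.~\ref{sec:vote} we construct the vote and state its guarantees, and in Sec.~\ref{sec:worst} we show that they cannot be improved. Sec.~\ref{sec:tree} treats models with more layers. All proofs are in the appendix.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Symmetric classifiers & Arbitrary classifiers\\ \hline
Symmetric latent variables & $3/4$ & $1/2$\\ \hline
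Arbitrary latent variables & $0$ & $0$\\ \hline
\end{tabular}
\caption{The infimum, over all ensembles, of the ratio between the error exponents of the best weighted vote and of the optimal meta-learner.}
\label{tab}
\end{table}

\section{Problem Setup}\label{sec:setup}

\paragraph{Notations.}
Let $Y\in\{\pm1\}$ be the label and $f=(f_1,\dots,f_m)\in\{\pm1\}^m$ the predictions. We write $P_\pm$ and $\E_\pm$ for the law of $f$ and the expectation given $Y=\pm1$. The balanced error of a meta-learner $h$ is
\[
\tfrac12\big(P_+(h(f)=-1)+P_-(h(f)=1)\big).
\]
Its minimum over all $h$ is denoted by $\eopt$. A \emph{weighted vote} predicts $1$ if $T=w_0+w\cdot f>0$ and $-1$ otherwise. The smallest balanced error of a weighted vote is denoted by $\elin$. Throughout, $\bar x=1-x$, $D$ is the Kullback--Leibler divergence, and $d(p\|q)=p\log(p/q)+\bar p\log(\bar p/\bar q)$.

\paragraph{The model of dependent classifiers.}
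In the model of \cite{JFNJK}, latent variables $\alpha_1,\dots,\alpha_K\in\{\pm1\}$ are independent given $Y$. The classifiers are partitioned into groups $G_1,\dots,G_K$. Given $Y$ and the latent variables they are independent, and for $i\in G_k$ the law of $f_i$ depends only on $\alpha_k$, through
\[
\psi_i^\alpha=\Pr(f_i=1\mid\alpha_k=1),\qquad \eta_i^\alpha=\Pr(f_i=-1\mid\alpha_k=-1).
\]
All parameters lie in $(0,1)$. A classifier is \emph{symmetric} if $\psi_i^\alpha=\eta_i^\alpha$. A latent variable is \emph{symmetric} if $\eps_k=\Pr(\alpha_k\neq Y\mid Y=y)$ does not depend on $y$. After relabeling $\alpha_k$ we may then assume $\eps_k\le1/2$.

\paragraph{Error exponents.}
The Chernoff information of the ensemble is
\[
C=\max_{0\le s\le1}C_s,\qquad C_s=-\log\sum_f P_+(f)^sP_-(f)^{\bar s}.
\]
The function $s\mapsto C_s$ is concave and vanishes at $0$ and $1$, so $C_{1/2}\le C\le 2C_{1/2}$. It is the sum of the corresponding functions $C_{k,s}$ of the groups. If all latent variables and classifiers are symmetric, then $C_s=C_{\bar s}$ and $C=C_{1/2}$.

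Consider $N$ copies of the ensemble, independent given $Y$. By Chernoff's theorem \cite{Ch}, their optimal error is $e^{-NC+o(N)}$. Let $\elin^{(N)}$ be the error of the best weighted vote over all $Nm$ classifiers. For $C>0$ we define the \emph{efficiency of weighted voting} as
\[
\mathrm{eff}=\liminf_{N\to\infty}\frac{-\log \elin^{(N)}}{NC}\in[0,1].
\]
It equals $1$ under conditional independence.

\paragraph{Problem Formulation.}
We take the groups and parameters as known. Their estimation from unlabeled data is the subject of \cite{JFNJK}. We consider two problems:
\begin{enumerate}
\item Can one compute a weighted vote that attains a fixed fraction of the optimal exponent, whatever the sizes of the groups and the accuracies of their members?
\item What is the largest fraction that can be guaranteed?
\end{enumerate}

\section{A linear meta-learner for dependent classifiers}\label{sec:vote}

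\paragraph{Choosing the weights.}
We minimize a balanced form of the exponential loss used in boosting \cite{FHT}. Let $w$ maximize
\begin{equation}\label{eq:J}
J(w)=-\log\E_+e^{-w\cdot f}-\log\E_-e^{w\cdot f},
\qquad\text{and set}\qquad
w_0=\frac12\log\frac{\E_+e^{-w\cdot f}}{\E_-e^{w\cdot f}}.
\end{equation}
The function $J$ is concave and tends to $-\infty$ as $\|w\|\to\infty$. It is a sum of functions $J_k$, one for each group, and conditioning on $\alpha_k$ evaluates $J_k$ in $O(|G_k|)$ operations. Since $\E_+e^{-T}=\E_-e^{T}=e^{-J(w)/2}$, Markov's inequality bounds the error on each class by $e^{-J(w)/2}$. Our main result compares this bound with the optimal exponent.

\begin{theorem}\label{thm:main}
If the latent variables are symmetric, the vote \eqref{eq:J} has error at most $e^{-C/2}$ on each class. If the classifiers are also symmetric, it has error at most $e^{-3C/4}$ on each class.
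\end{theorem}

The Dawid--Skene weights have no such guarantee. Take one classifier with a very small error, together with a group of $n$ classifiers with $\psi_i^\alpha=\eta_i^\alpha=3/4$ and $\eps=1/3$. Then $C$ is large. But as $n\to\infty$, the Dawid--Skene vote follows the latent variable of the group, and its error tends to $1/3$.

The proof of Theorem \ref{thm:main} treats the two layers in turn.

\paragraph{The layer of classifiers.}
Let $\E^\pm$ denote expectation given that the latent variable $\alpha$ of the group equals $\pm1$. We measure the strength of a classifier by
\[
\lambda_i=-2\log\Big(\sqrt{\psi_i^\alpha(1-\eta_i^\alpha)}+\sqrt{(1-\psi_i^\alpha)\eta_i^\alpha}\Big).
\]
A large weight helps when $\alpha$ is right and hurts when $\alpha$ is wrong. The first lemma bounds this trade-off.

\begin{lemma}\label{lem:one}
(a) For every $z\in(0,1]$ there is a weight $w_i$ such that
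\[
\E^+e^{-w_if_i}\,\E^-e^{w_if_i}=e^{-\lambda_i(1-z)},\qquad
\E^+e^{w_if_i}\,\E^-e^{-w_if_i}\le e^{\lambda_i(1/z-1)}.
\]
(b) If $f_i$ is symmetric, then for every $t\in[0,1)$ there is a weight $w_i$ such that, for both signs,
\[
\E[e^{\pm w_if_i}\mid\alpha]\le \exp\big(\lambda_i(t^2/2\pm\alpha t)\big).
\]
\end{lemma}

The bounds in (a) are exponential moments of a Poisson variable, and those in (b) are exponential moments of a Gaussian. This difference produces the two constants.

\paragraph{The latent layer.}
Let $\nu_\pm$ be two distributions on a finite set, which we think of as the laws of a group given $\alpha=\pm1$. For $0<\eps\le1/2$ put
\begin{equation}\label{eq:mix}
\lambda=-2\log\sum\sqrt{\nu_+\nu_-},\qquad P_\pm=\beps\nu_\pm+\eps\nu_\mp,\qquad \theta=1-2\eps,
\end{equation}
and assume $\lambda<\infty$. For a group of classifiers, $\lambda$ is the sum of their $\lambda_i$. The next two lemmas bound what any meta-learner can extract from $P_\pm$. The first is known from the theory of polar codes \cite{KU}.

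\begin{lemma}\label{lem:bhat}
In the setting \eqref{eq:mix}, $2C_{1/2}\le\phi_\theta(\lambda)$, where $\phi_\theta(\lambda)=-\log(1-\theta^2+\theta^2e^{-\lambda})$.
\end{lemma}

This suffices for symmetric classifiers. For general ones, $C$ can be almost $2C_{1/2}$, so a sharp result has to control every $s$. The following inequality does so, and is the main technical step.

\begin{lemma}\label{lem:key}
In the setting \eqref{eq:mix}, for all $s\in(0,1)$ and $0\le q<p\le1$,
\[
C_s\le d(p\|\beps)+d(q\|\eps)+\lambda(\sqrt p-\sqrt q)^2 .
\]
\end{lemma}

We show in the appendix that the weights of Lemma \ref{lem:one}(a) make $J_k$ at least as large as the right-hand side, for suitable $p$ and $q$.

\paragraph{Comparison with the optimal error.}
Theorem \ref{thm:main} also compares the two errors directly, for ensembles that do not consist of repeated copies.

\begin{corollary}\label{cor}
Suppose the latent variables are symmetric and $\eps_k\ge\delta>0$ for all $k$. Let $\gamma=3/4$ if all classifiers are symmetric, and $\gamma=1/2$ otherwise. With $L=-\log(2\,\eopt)$,
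\[
\elin\le\exp\big(-\gamma(L-3\sqrt L/\delta)\big).
\]
Thus for fixed $\delta$ we have $\elin\le(\eopt)^{\gamma-o(1)}$ as $\eopt\to0$, uniformly over all such ensembles.
\end{corollary}

\section{The worst-case ensembles}\label{sec:worst}

To bound the performance of all weighted votes at once, we use a change of measure that makes the two classes agree in their means.

\begin{lemma}\label{lem:conv}
Let $Q_+$ and $Q_-$ be distributions on $\{\pm1\}^m$ with the same mean vector. Then
\[
\limsup_{N\to\infty}-\frac1N\log\elin^{(N)}\le\max\{D(Q_+\|P_+),\,D(Q_-\|P_-)\}.
\]
\end{lemma}

\begin{theorem}\label{thm:sharp}
The infimum of $\mathrm{eff}$ equals
\begin{enumerate}
\item[(a)] $3/4$ over ensembles whose latent variables and classifiers are symmetric;
\item[(b)] $1/2$ over ensembles whose latent variables are symmetric;
\item[(c)] $0$ over all ensembles, even if every group consists of two symmetric classifiers.
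\end{enumerate}
\end{theorem}

In (a), the worst case is a reliable latent variable seen through many weak classifiers. In (b), it consists of specialists, which seldom name a certain class and almost never name it wrongly given their latent variable. In (c), the evidence lies in the rare event that two classifiers fire together, and a sum cannot separate it from the more common event that only one does.

\section{Deeper latent models}\label{sec:tree}

Groups of classifiers may themselves be related. We therefore consider a Markov model on a finite rooted tree. The root is $Y$, the other internal nodes are binary latent variables, and the leaves are the classifiers. A node is \emph{symmetric} if the probability that it differs from its parent does not depend on the value of the parent. One might expect weighted voting to lose a constant factor in every layer. The next theorem shows that the total loss stays bounded.

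\begin{theorem}\label{thm:tree}
Consider any finite tree whose latent variables are symmetric. If the classifiers are also symmetric, then
\[
\elin\le e^{-C/2}\qquad\text{and}\qquad\elin\le(4\,\eopt)^{1/4}.
\]
For arbitrary classifiers, $\elin\le e^{-C/8}$ and $\elin\le(4\,\eopt)^{1/8}$.
\end{theorem}

We do not claim that these constants are sharp. Theorems \ref{thm:sharp} and \ref{thm:tree} place the worst efficiency over fully symmetric trees in $[1/2,3/4]$, and its exact value remains open.

\begin{thebibliography}{99}
\bibitem{BPK} K.~Balasubramanian, A.~Podkopaev and S.~P. Kasiviswanathan. Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336, 2026.
\bibitem{BK} D.~Berend and A.~Kontorovich. Consistency of weighted majority votes. \emph{NIPS}, 2014.
\bibitem{BFT} M.~Berta, O.~Fawzi and M.~Tomamichel. On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.} 107, 2017.
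\bibitem{Ch} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 1952.
\bibitem{DS} A.~P. Dawid and A.~M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Appl. Statist.} 28, 1979.
\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.
\bibitem{FHT} J.~Friedman, T.~Hastie and R.~Tibshirani. Additive logistic regression: a statistical view of boosting. \emph{Ann. Statist.} 28, 2000.
\bibitem{GLZ} C.~Gao, Y.~Lu and D.~Zhou. Exact exponent in optimal rates for crowdsourcing. \emph{ICML}, 2016.
\bibitem{GKL} J.~Garnier-Brun, F.~Kulka and C.~Lucibello. Statistical mechanics of linear classification on hierarchical tree data. arXiv:2611.28824, 2026.
\bibitem{JFNJK} A.~Jaffe, E.~Fetaya, B.~Nadler, T.~Jiang and Y.~Kluger. Unsupervised ensemble learning with dependent classifiers. \emph{AISTATS}, 2016. arXiv:1510.05830.
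\bibitem{KU} S.~B. Korada and R.~Urbanke. Polar codes are optimal for lossy source coding. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{Me} N.~Merhav. Optimal correlators and waveforms for mismatched detection. arXiv:2202.02760, 2022.
\bibitem{NP} S.~Nitzan and J.~Paroush. Optimal decision rules in uncertain dichotomous choice situations. \emph{Internat. Econom. Rev.} 23, 1982.
\bibitem{PR} Y.~Peres and S.~Roch. Reconstruction on trees: exponential moment bounds for linear estimators. arXiv:0908.2056, 2009.
\bibitem{Sh} U.~Shaham, X.~Cheng, O.~Dror, A.~Jaffe, B.~Nadler, J.~Chang and Y.~Kluger. A deep learning approach to unsupervised ensemble learning. \emph{ICML}, 2016.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:one}}

We drop the index $i$ and the superscript $\alpha$. If $\psi+\eta=1$, then $\lambda=0$ and we take $w=0$. Otherwise we may assume $\psi+\eta>1$, after replacing $f$ by $-f$ if necessary. Put
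\[
h=\frac14\log\frac{\psi\eta}{\bar\psi\bar\eta}>0,\qquad c=4e^{\lambda}\sqrt{\psi\eta\bar\psi\bar\eta},\qquad g(v)=\log(1+c\sinh^2v).
\]
For every real $w$,
\[
\E^+e^{wf}\,\E^-e^{-wf}=\psi\eta e^{2w}+\bar\psi\bar\eta e^{-2w}+\psi\bar\eta+\bar\psi\eta=e^{g(h+w)-\lambda}.
\]
Taking $w=0$ shows that $g(h)=\lambda$. Choose $w\in[0,h)$ with $g(h-w)=z\lambda$. This gives the equality in (a).

The function $x\mapsto\log\log(1+e^x)$ is increasing, and it is concave because $\log(1+e^x)\le e^x$. Also $\log\sinh v$ is concave for $v>0$. Hence $g$ is log-concave on $(0,\infty)$, and $g(h+w)\le g(h)^2/g(h-w)=\lambda/z$. This gives the inequality in (a).

If $\psi=\eta$, the two factors in each product are equal, $c=1$ and $g=2\log\cosh$. Now $\sqrt g$ is concave on $(0,\infty)$, since the condition $2gg''\le(g')^2$ reads $\log(1+\sinh^2v)\le\sinh^2v$. With $z=(1-t)^2$, concavity gives $g(h+w)\le(1+t)^2\lambda$, and (b) follows. \qed

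\section{Proof of Lemma \ref{lem:bhat}}

Pointwise,
\begin{equation}\label{eq:prod}
P_+P_-=\theta^2\nu_+\nu_-+\eps\beps(\nu_++\nu_-)^2 .
\end{equation}
The triangle inequality in $\mathbb R^2$ gives $\sum\sqrt{P_+P_-}\ge(\theta^2e^{-\lambda}+4\eps\beps)^{1/2}$, and $4\eps\beps=1-\theta^2$. \qed

\section{Proof of Lemma \ref{lem:key}}

We first reduce to distributions on two points. We then show that the largest violation of the inequality cannot grow with $\theta$.

\paragraph{Reduction to two points.}
The idea of this step comes from the treatment of measured R\'enyi divergences in \cite{BFT}. We may assume that $\nu_+\ne\nu_-$ and that $P_\pm$ have full support. Exchanging $\nu_+$ and $\nu_-$ if necessary, we may also assume $s\ge1/2$. Put $r=\bar s/s\in(0,1]$.

Let $W$ be the diagonal matrix with entries $(P_+/P_-)^s$. Then
\begin{equation}\label{eq:W}
e^{-C_s}=s\sum P_+W^{-r}+\bar s\sum P_-W,
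\end{equation}
since both sums equal $e^{-C_s}$. Let $V$ be the plane spanned by the unit vectors $x_\pm=\sqrt{\nu_\pm}$. Let $\tilde W$ be the compression of $W$ to $V$, with orthonormal eigenvectors $e_1,e_2$ and eigenvalues $\omega_1,\omega_2>0$. For $x\in V$,
\[
\langle x,Wx\rangle=\langle x,\tilde Wx\rangle,\qquad \langle x,W^{-r}x\rangle\ge\langle x,\tilde W^{-r}x\rangle .
\]
To see the inequality, write $\langle x,(W+\tau)^{-1}x\rangle=\max_y\{2\langle x,y\rangle-\langle y,(W+\tau)y\rangle\}$ for $\tau\ge0$, and restrict $y$ to $V$. Then use that $\omega^{-r}$ is a positive mixture of the functions $(\omega+\tau)^{-1}$.

Define $\tilde\nu_\pm(j)=\langle x_\pm,e_j\rangle^2$ for $j=1,2$, and define $\tilde P_\pm$ by \eqref{eq:mix}. By \eqref{eq:W} and the weighted AM--GM inequality,
\[
e^{-C_s}\ge\sum_j\big(s\tilde P_+(j)\omega_j^{-r}+\bar s\tilde P_-(j)\omega_j\big)\ge\sum_j\tilde P_+(j)^s\tilde P_-(j)^{\bar s}.
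\]
Moreover, $\sum_j\sqrt{\tilde\nu_+(j)\tilde\nu_-(j)}\ge\langle x_+,x_-\rangle=e^{-\lambda/2}$. So passing to $\tilde\nu_\pm$ neither decreases $C_s$ nor increases $\lambda$. It remains to treat $\nu_+=(a,\bar a)$ and $\nu_-=(b,\bar b)$.

\paragraph{An extremal counterexample.}
Suppose the lemma fails at $\theta=\theta_0<1$. Fix $s$, and fix $t>0$ to be the value of $\sqrt p-\sqrt q$ in this counterexample. With $\eps=(1-\theta)/2$ and $B=\sqrt{ab}+\sqrt{\bar a\bar b}$, consider
\[
F(\theta,a,b,p,q)=C_s+2t^2\log B-d(p\|\beps)-d(q\|\eps)
\]
on the compact subset of $[0,\theta_0]\times[0,1]^4$ where $\sqrt p-\sqrt q\le t$. It is continuous with values in $[-\infty,\infty)$, and it is positive somewhere. So for small $\delta>0$, the function $F-\delta\theta$ attains a positive maximum. We work at a maximizer.

There $B>0$ and $C_s>0$, so $\theta>0$ and $a\ne b$. Since $\theta$ can be decreased,
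\begin{equation}\label{eq:contra}
\partial_\theta F\ge\delta>0 .
\end{equation}
We have $p\le\beps$, since otherwise lowering $p$ would increase $F$. By relabeling the two points we may assume $\Delta=a-b>0$. Finally, $0<b<a<1$. Indeed, if $b=0$ then $0<a<1$, so $\log B$ has right derivative $+\infty$ in $b$ while $C_s$ is smooth. The case $a=1$ is the same. Hence $\partial_aF=\partial_bF=0$.

\paragraph{The stationarity conditions.}
Put $\pi_+=\beps a+\eps b$ and $\pi_-=\eps a+\beps b$, so that $\pi_+-\pi_-=\theta\Delta$. Let $\xi=e^{C_s}\pi_+^s\pi_-^{\bar s}$, which lies in $(\pi_-,\pi_+)$. Define
\[
M_+=\frac{\partial C_s}{\partial\pi_+}=s\,\frac{\pi_+-\xi}{\pi_+\bar\pi_+},\qquad
M_-=-\frac{\partial C_s}{\partial\pi_-}=\bar s\,\frac{\xi-\pi_-}{\pi_-\bar\pi_-}.
\]
The Cauchy--Schwarz inequality eliminates both $s$ and $\xi$:
\begin{equation}\label{eq:cs}
\big(\sqrt{M_+\pi_+\bar\pi_+}+\sqrt{M_-\pi_-\bar\pi_-}\big)^2\le\theta\Delta .
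\end{equation}
Let $v_1=\sqrt{a\bar a}$ and $v_2=\sqrt{b\bar b}$, and put
\[
k=v_1+v_2,\qquad n=v_1v_2,\qquad k_+=\beps v_1+\eps v_2,\qquad k_-=\eps v_1+\beps v_2,
\]
\[
u=\eps\beps\Delta^2,\qquad c=\eps\beps(v_1-v_2)^2=\eps\beps(k^2-4n).
\]
Direct expansion gives
\begin{equation}\label{eq:ids}
k_++k_-=k,\qquad k_+k_-=n+c,\qquad \pi_\pm\bar\pi_\pm=k_\pm^2+c+u .
\end{equation}
From $B\,(\sqrt{a\bar b}+\sqrt{\bar ab})=k$ we get $\partial_a\log B=-\Delta/(2kv_1)$ and $\partial_b\log B=\Delta/(2kv_2)$. The stationarity conditions are therefore
\[
\beps M_+-\eps M_-=\frac{t^2\Delta}{kv_1},\qquad \beps M_--\eps M_+=\frac{t^2\Delta}{kv_2},
\]
and their solution is
\begin{equation}\label{eq:M}
M_\pm=\frac{t^2\Delta\,k_\mp}{\theta kn}.
\end{equation}
Substituting in \eqref{eq:cs} gives $t^2S\le\theta^2n$, where
\begin{align*}
S&=\frac1k\big(\sqrt{k_-\pi_+\bar\pi_+}+\sqrt{k_+\pi_-\bar\pi_-}\big)^2\\
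&=n+2c+u+2\sqrt{(n+c)\big((n-u)^2/k^2+c+u\big)}.
\end{align*}
The second line uses \eqref{eq:ids} and the identity $(k_+^2+x)(k_-^2+x)=(k_+k_--x)^2+xk^2$ with $x=c+u$. Next,
\[
(n-u)^2/k^2\ge\eps(n-u)-\eps^2k^2/4,\qquad c\ge\eps^2(k^2/4-n).
\]
The first inequality is a completed square, and the second holds because $k^2\ge4n$ and $\beps\ge\eps/4$. Adding them gives $(n-u)^2/k^2+c+u\ge\beps(u+\eps n)$. Hence
\[
S\ge n+u+2\sqrt{\beps n(u+\eps n)}=\big(\sqrt{\beps n}+\sqrt{u+\eps n}\big)^2 ,
\]
and so $t\sqrt{\eps+u/n}\le\theta-t\sqrt{\beps}$. As $\theta\le\beps$, this implies $t\le\sqrt{\beps}$. Squaring it and using $\beps-\eps=\theta$, we obtain
\begin{equation}\label{eq:hj}
\frac{t^2u}{\theta n}\le\theta-2t\sqrt{\beps}+t^2 .
\end{equation}

\paragraph{The contradiction.}
Since $\partial_\theta\pi_\pm=\pm\Delta/2$, differentiating $F$ and using \eqref{eq:M} gives
\[
2\eps\beps\,\partial_\theta F=\eps\beps\Delta(M_++M_-)-(\theta-p+q)=\frac{t^2u}{\theta n}-\theta+(p-q).
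\]
The constraint gives $p-q\le p-(\sqrt p-t)_+^2$, which is nondecreasing in $p$. As $p\le\beps$ and $t\le\sqrt{\beps}$, it follows that $p-q\le2t\sqrt{\beps}-t^2$. Together with \eqref{eq:hj}, this gives $\partial_\theta F\le0$, contradicting \eqref{eq:contra}. \qed

\section{Proof of Theorem \ref{thm:main}}

Both $J$ and $C_s$ are sums over groups. So it suffices to prove for each group that $\max J_k\ge C_{k,s}$ for all $s$, and that $\max J_k\ge\frac32C_{k,1/2}$ when its classifiers are symmetric. Fix a group, drop the index $k$, and use the notation \eqref{eq:mix}. We may assume $\lambda>0$ and $\eps<1/2$, since otherwise $C_s=0=J(0)$. We use the elementary identity
\begin{equation}\label{eq:var}
-\log(\pi e^{-x}+\bar\pi)=\min_{0\le p\le1}\{d(p\|\pi)+px\},\qquad\text{attained at } p=\frac{\pi e^{-x}}{\pi e^{-x}+\bar\pi}.
\end{equation}

\paragraph{Arbitrary classifiers.}
Apply Lemma \ref{lem:one}(a) to all members of the group with the same $z$. Put $x=\lambda(1-z)$ and $y=\lambda(1/z-1)$, and let
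\[
m_1=\E^+e^{-w\cdot f},\quad m_2=\E^-e^{w\cdot f},\quad m_3=\E^+e^{w\cdot f},\quad m_4=\E^-e^{-w\cdot f}.
\]
Then $m_1m_2=e^{-x}$ and $m_3m_4\le e^y$. By Cauchy--Schwarz, $m_1m_3\ge1$ and $m_2m_4\ge1$. So the sum of these two products is at most $1+m_1m_2m_3m_4\le1+e^{y-x}$. Therefore
\begin{align*}
e^{-J(w)}&=(\beps m_1+\eps m_4)(\beps m_2+\eps m_3)\\
&\le\beps^2e^{-x}+\eps^2e^y+\eps\beps(1+e^{y-x})=(\beps e^{-x}+\eps)(\beps+\eps e^y).
\end{align*}
The logarithm of the last expression has derivative $\lambda(p-q/z^2)$ in $z$, where
\[
p=\frac{\beps e^{-x}}{\beps e^{-x}+\eps},\qquad q=\frac{\eps e^y}{\beps+\eps e^y}.
\]
This derivative is positive at $z=1$ and negative for small $z$. Choose $z\in(0,1)$ at which it vanishes. Then $q=pz^2$, and so $px-qy=\lambda p(1-z)^2=\lambda(\sqrt p-\sqrt q)^2$. By \eqref{eq:var} and Lemma \ref{lem:key},
\[
J(w)\ge d(p\|\beps)+d(q\|\eps)+\lambda(\sqrt p-\sqrt q)^2\ge C_s .
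\]

\paragraph{Symmetric classifiers.}
Applying Lemma \ref{lem:one}(b) with a common $t$ gives
\[
\E[e^{-Yw\cdot f}\mid Y]\le e^{\lambda(t^2/2+t)}(\beps e^{-2\lambda t}+\eps).
\]
By the intermediate value theorem, some $t\in(0,1)$ satisfies $\frac{1+t}2=\beps e^{-2\lambda t}/(\beps e^{-2\lambda t}+\eps)$. For this $t$, \eqref{eq:var} gives
\begin{equation}\label{eq:Jsym}
J(w)\ge2d\big(\tfrac{1+t}2\big\|\tfrac{1+\theta}2\big)+\lambda t^2 .
\end{equation}
Let $r=\min(\theta^2,4t^2/3)$. We claim that
\begin{equation}\label{eq:claim}
2d\big(\tfrac{1+t}2\big\|\tfrac{1+\theta}2\big)\ge\tfrac34\,d(r\|\theta^2).
\end{equation}
This is trivial if $r=\theta^2$. Otherwise $r=4t^2/3<\theta^2$, and we consider $H(v)=2d(\frac{1+t}2\|\frac{1+v}2)-\frac34d(r\|v^2)$ on $[\sqrt r,\theta]$. We have $H(\sqrt r)\ge0$ and
\[
(1-v^2)H'(v)=2(v-t)-\frac32\Big(v-\frac rv\Big)=\frac{(v-2t)^2}{2v}\ge0,
\]
which proves the claim. By \eqref{eq:Jsym}, \eqref{eq:claim}, \eqref{eq:var} and Lemma \ref{lem:bhat},
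\[
J(w)\ge\tfrac34\big(d(r\|\theta^2)+r\lambda\big)\ge\tfrac34\phi_\theta(\lambda)\ge\tfrac32C_{1/2}.
\]
This completes the proof. \qed

\section{Proof of Corollary \ref{cor}}

Assume $C>0$, as otherwise $L=0$. Let $s$ maximize $C_s$ and let $Q_s\propto P_+^sP_-^{\bar s}$. Write $\Lambda=\log(P_+/P_-)=\sum_k\Lambda_k$, with one term for each group. Under $Q_s$ the $\Lambda_k$ are independent, and $\Lambda$ has mean $-\partial_sC_s=0$. Let $v_k$ be the variance of $\Lambda_k$ under $Q_s$.

Since $|\Lambda_k|\le\log(1/\delta)$, the marginals on group $k$ satisfy $Q_{s'}\ge\delta^2Q_s$ for all $s'\in[0,1]$. Hence $-\partial_{s'}^2C_{k,s'}=\mathrm{Var}_{Q_{s'}}\Lambda_k\ge\delta^2v_k$, and so $C_{k,1/2}\ge\delta^2v_k/8$. Summing over $k$ gives $\E_{Q_s}\Lambda^2\le8C/\delta^2$. By Jensen's inequality,
\[
2\,\eopt=\sum\min(P_+,P_-)\ge e^{-C}\,\E_{Q_s}e^{-|\Lambda|}\ge\exp(-C-3\sqrt C/\delta).
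\]
Thus $L\le C+3\sqrt C/\delta$, which implies $C\ge L-3\sqrt L/\delta$. Now apply Theorem \ref{thm:main}. \qed

\section{Proof of Lemma \ref{lem:conv}}

Norms on a finite-dimensional space are equivalent. So there is $\kappa$ such that $\E g^4\le\kappa(\E g^2)^2$ for all functions $g$ on $\{\pm1\}^m$, under both $Q_+$ and $Q_-$.

Let $T$ be any affine function of the $N$ copies. It has the same mean $\mu$ under $Q_+^{\otimes N}$ and $Q_-^{\otimes N}$. Under either law, $X=T-\mu$ is a sum of independent centered terms, so $\E X^4\le(\kappa+3)(\E X^2)^2$. H\"older's inequality then gives $(\E|X|)^2\ge\E X^2/(\kappa+3)$. Also $\E|X|=2\E X_+\le2(\E X^2\Pr(X\ge0))^{1/2}$, and the same holds for $-X$. Hence each of the events $X\ge0$ and $X\le0$ has probability at least $c=1/(4\kappa+12)$. This is also true when $X=0$ almost surely.

Suppose $\mu\le0$. Then $Q_+^{\otimes N}(T\le0)\ge c$. Fix $\delta>0$. By the law of large numbers, for large $N$ the ratio $Q_+^{\otimes N}/P_+^{\otimes N}$ exceeds $e^{N(D(Q_+\|P_+)+\delta)}$ with $Q_+^{\otimes N}$-probability at most $c/2$. Therefore
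\[
P_+^{\otimes N}(T\le0)\ge\tfrac c2\,e^{-N(D(Q_+\|P_+)+\delta)} .
\]
If $\mu>0$, the same argument applies to $Q_-$ and the event $T>0$. Both bounds are uniform in $T$, and $\delta$ is arbitrary. \qed

\section{Proof of Theorem \ref{thm:sharp}}

The lower bounds follow by applying Theorem \ref{thm:main} to $N$ copies, whose Chernoff information is $NC$. For the upper bounds we use Lemma \ref{lem:conv}. We specify $Q_\pm$ jointly on the latent variables and the classifiers, since marginalizing only decreases the divergences.

In (a) and (b), each group has $n$ classifiers and $\eps=e^{-A}$. We let $n\to\infty$ and then $A\to\infty$. In both cases $\lambda\to A$ for each group. By \eqref{eq:prod}, $e^{-C_{k,1/2}}\le e^{-\lambda/2}+2\sqrt\eps$, so each group contributes at least $A/2-O(1)$ to $C_{1/2}$.

\paragraph{Part (a).}
Take one group with $\E[f_i\mid\alpha]=\rho\alpha$, where $\rho=\sqrt{A/n}$. Under $Q_+$, let $\alpha=-1$ with probability $1/4$. Given $\alpha$, let the $f_i$ be independent with mean $\rho(\alpha-\frac12)$. Let $Q_-$ be obtained by reversing all signs. Both laws give $f$ mean zero, and
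\[
D(Q_\pm\|P_\pm)\le d(\tfrac14\|\eps)+(1+o(1))\,\frac{n(\rho/2)^2}2=\frac A4+\frac A8+O(1).
\]
Since $C\ge A/2-O(1)$, the efficiency is at most $3/4+O(1/A)$.

\paragraph{Part (b).}
Say that a classifier \emph{fires} when it outputs $1$. In the first group, each classifier fires with probability $A/n$ if $\alpha=1$, and with probability $n^{-3}$ if $\alpha=-1$. Define two laws for this group.
\begin{itemize}
\item Under $Q_+$, $\alpha=1$ and the classifiers fire independently with probability $A/(2n)$.
\item Under $Q_-$, with probability $1/4$ we have $\alpha=1$ and they fire independently with probability $2A/n$. Otherwise $\alpha=-1$ and none fires.
\end{itemize}
The mean vectors agree. Since $n\,d(xA/n\,\|\,A/n)\to A(x\log x-x+1)$, the two divergences are, up to $O(1)$, at most
\[
D_+=\frac A2(1-\log2),\qquad D_-=\frac A4+\frac A4(2\log2-1)=\frac A2\log2 .
\]
Let the second group be the mirror image of the first, obtained by reversing the signs of $Y$, $\alpha$ and $f$. For it we use the mirrored laws, which exchanges $D_+$ and $D_-$. For the two groups together, both divergences are at most $D_++D_-+O(1)=A/2+O(1)$, while $C\ge A-O(1)$. So the efficiency is at most $1/2+O(1/A)$.

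\paragraph{Part (c).}
Take one group of two classifiers with $\psi_i^\alpha=\eta_i^\alpha=1-\delta$, where $\delta\to0$. Let
\[
\Pr(\alpha=1\mid Y=1)=2\delta^2,\qquad \Pr(\alpha=1\mid Y=-1)=\delta^2 .
\]
Then $P_+(1,1)=3\delta^2+O(\delta^3)$ and $P_-(1,1)=2\delta^2+O(\delta^3)$. Hence
\[
C\ge1-e^{-C_{1/2}}=\tfrac12\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=\Omega(\delta^2).
\]
Let $Q_-=P_-$. Obtain $Q_+$ from $P_+$ by lowering the firing probability given $\alpha=-1$ from $\delta$ to $\delta'=\delta-\delta^2(1-2\delta)/(1-2\delta^2)$. The means then agree, and
\[
D(Q_+\|P_+)\le2d(\delta'\|\delta)\le\frac{2(\delta-\delta')^2}{\delta(1-\delta)}=O(\delta^3).
\]
So the efficiency is $O(\delta)$. \qed

\section{Proof of Theorem \ref{thm:tree}}

After relabeling latent variables, each one differs from its parent with probability $(1-\theta)/2$ for its own $\theta\in[0,1)$. By discarding uninformative subtrees, we may assume that all $\theta$ and all $\lambda_i$ are positive. (If nothing remains, the theorem is trivial.)

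We assign values from the leaves upwards. Classifier $i$ passes the value $\lambda_i$ to its parent. A latent variable adds the values it receives, applies $\phi_\theta$ to the sum, and passes on the result. Let $\lambda_Y$ be the sum received by the root. By Lemma \ref{lem:bhat} and induction,
\begin{equation}\label{eq:root}
2C_{1/2}\le\lambda_Y .
\end{equation}

Call a set of classifiers \emph{$\lambda$-good} for an ancestor $\sigma$ if, for every $u\in[0,\lambda/2]$, some affine function $T$ of these classifiers satisfies
\begin{equation}\label{eq:good}
\E[e^{\pm T}\mid\sigma]\le\exp(\pm\sigma u+u^2/\lambda)\qquad\text{for both signs.}
\end{equation}
Bounds of this shape appear in \cite{PR}. By restricting the range of $u$, we can propagate \eqref{eq:good} by exactly the recursion that defines $\lambda_Y$.

\paragraph{Leaves.}
A symmetric classifier is $\lambda_i$-good for its parent, by Lemma \ref{lem:one}(b) with $t=u/\lambda_i$.

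An arbitrary classifier is $\lambda_i/2$-good. To see this, use Lemma \ref{lem:one}(a) with $1/z=1+2u/\lambda_i$. Then $x=\lambda_i(1-z)\ge2u-4u^2/\lambda_i$. Add a constant to $w_if_i$ to obtain $T$ with $\E^+e^{-T}=\E^-e^T=e^{-x/2}$. By Cauchy--Schwarz, each of $\E^+e^T$ and $\E^-e^{-T}$ is at least $e^{x/2}$. Their product is at most $e^{2u}$, so each is at most $e^{2u-x/2}$. These bounds give \eqref{eq:good} with $\lambda=\lambda_i/2$.

\paragraph{Sums.}
Suppose that several sets are independent given $\sigma$, and that the $j$th is $\lambda_j$-good for $\sigma$. Then their union is $\lambda$-good with $\lambda=\sum\lambda_j$. Indeed, take $u_j=u\lambda_j/\lambda$ and add the functions $T_j$.

\paragraph{Edges.}
Let a set be $\lambda$-good for a latent variable $\sigma$ with parent $\sigma_0$ and parameter $\theta$. We show that it is $\lambda_0$-good for $\sigma_0$, where $\lambda_0=\phi_\theta(\lambda)$. Fix $u_0\in[0,\lambda_0/2]$. For $z\in[1,1/\theta]$ define $\lambda(z)$ and $u(z)$ by
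\[
1-e^{-\lambda(z)}=z^2(1-e^{-\lambda_0}),\qquad \tanh u(z)=z\tanh u_0 .
\]
Then $\lambda(1/\theta)=\lambda$. With $\beta=1-e^{-\lambda_0}$,
\[
\tanh\frac{\lambda(z)}2=\frac{z^2\beta}{2-z^2\beta}\ge\frac{z\beta}{2-\beta}=z\tanh\frac{\lambda_0}2 .
\]
So $u(z)$ is well defined, and $r=2u(z)/\lambda(z)$ lies in $[0,1]$.

Let $g(z)=u(z)^2/\lambda(z)+\log\cosh u(z)$. Since $zu'(z)=\sinh u(z)\cosh u(z)$ and $z\lambda'(z)=2(e^{\lambda(z)}-1)$,
\[
2zg'(z)=r\sinh(r\lambda(z))+\cosh(r\lambda(z))-1-r^2(e^{\lambda(z)}-1).
\]
As a power series in $\lambda(z)$, the right-hand side has nonpositive coefficients, because $r\le1$. Thus $g(1/\theta)\le g(1)$. Take $T$ from \eqref{eq:good} with $u=u(1/\theta)$. Then
\begin{align*}
\E[e^{\pm T}\mid\sigma_0]&\le e^{u^2/\lambda}(\cosh u\pm\sigma_0\theta\sinh u)
=e^{g(1/\theta)}(1\pm\sigma_0\tanh u_0)\\
&\le e^{g(1)}(1\pm\sigma_0\tanh u_0)=\exp(\pm\sigma_0u_0+u_0^2/\lambda_0),
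\end{align*}
as required.

\paragraph{The root.}
If the whole ensemble is $\lambda$-good for $Y$, then taking $u=\lambda/2$ and applying Markov's inequality gives $\elin\le e^{-\lambda/4}$. For symmetric classifiers, the three steps above show that this holds with $\lambda=\lambda_Y$. For arbitrary classifiers, the recursion starts from the values $\lambda_i/2$. Each $\phi_\theta$ is increasing and concave with $\phi_\theta(0)=0$, so it ends at a value $\lambda\ge\lambda_Y/2$.

By \eqref{eq:root}, we get $\elin\le e^{-C_{1/2}/2}$ in the first case and $\elin\le e^{-C_{1/2}/4}$ in the second. In the first case $C=C_{1/2}$, and in general $C\le2C_{1/2}$. Finally, by Cauchy--Schwarz,
\[
e^{-2C_{1/2}}\le\sum\min(P_+,P_-)\cdot\sum\max(P_+,P_-)\le4\,\eopt .
\]
All four bounds follow. \qed

\end{document}
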